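# Worst-Case and Smoothed Condition Estimates for Pseudo-Arclength Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the inverse of the Jacobian $F_x$ that arises in pseudo-arclength continuation for $N$ equations $G(u,\lambda)=0$. An estimate of Dickson, Kelley, Ipsen and Kevrekidis does this under a nondegeneracy assumption, expressed by a constant $\alpha>0$. We first give the best possible estimate in terms of the same data.

We then remove the assumption, at the cost of a random perturbation. Let $G$ be any $C^2$ map on a bounded open set, with second derivative bounded by $L>0$. Add a Gaussian affine map of scale $\epsilon$, and let $\ell<\infty$ be the expected length of the perturbed solution curve. With probability at least $1-p$, the estimate holds for the perturbed problem with
$$\alpha=\frac{p\,\epsilon^3}{48\,NL\ell},$$
simultaneously on all components that are closed or have length at least $\sqrt{N\alpha}/L$. For every $N\ge2$, this value is optimal up to an absolute factor as $p\to0$. No bound polynomial in these quantities holds if only the right-hand side is perturbed.

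**Key words.** pseudo-arclength continuation, simple fold, singular values, smoothed analysis, Kac–Rice formula

**AMS subject classifications.** 65H10, 65H20, 65F35, 60B20

## 1. Introduction

Let $G$ map an open subset of $R^{N+1}$ to $R^N$, and write $x=(u,\lambda)$ with $\lambda$ real. Pseudo-arclength continuation [15] follows the curve $G(x)=0$ by appending one linear equation and applying Newton's method to the resulting square system $F=0$. The guaranteed step length and the accuracy of the linear solves depend on $\|F_x^{-1}\|$.

Dickson, Kelley, Ipsen and Kevrekidis [11] estimate this norm in terms of two numbers. One is the residual $\tau$ of the approximate tangent. The other is a constant $\alpha>0$, formed from the singular value decomposition (SVD) of $G_u$, which expresses that every point is regular or a simple fold. Their theorem takes $\alpha$ as given. No such constant exists if the curve contains a bifurcation point. When it does exist, compactness says nothing about its size.

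Our first result (Theorem 3.1) is the exact worst case of $\|F_x^{-1}\|$ for the data used in [11]. It relaxes the condition $\tau<\min\{\alpha,1\}$ to $\tau^2<\alpha$. It follows quickly from known eigenvalue bounds [14, 16], and it shows that nothing more can be extracted from those data.

Our main result (Theorem 3.2) removes the nondegeneracy assumption. For an arbitrary $C^2$ map with bounded second derivative on a bounded domain, a random affine perturbation produces an explicit $\alpha$ with high probability. This $\alpha$ is valid on the whole perturbed curve, apart from short arcs at the boundary. It is inversely proportional to $N$ and to the expected length of that curve. The linear dependence on $N$ comes from a dimension-free variance bound for determinants of noncentered Gaussian matrices (§3.1).

In §4 we deduce a bound on the expected number of continuation steps with exact tangents. In §5 we show that the leading term of our probability estimate is optimal up to an absolute factor, and that a constant perturbation does not suffice.

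## 2. Background

We recall the estimate of [11] in §2.1 and describe the perturbed problem in §2.2. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix $M$ with no more rows than columns, $\sigma_{\min}(M)^2$ is the smallest eigenvalue of $MM^T$, and $M^+$ is the Moore–Penrose inverse.

### 2.1. Pseudo-arclength continuation

Given a solution $x_0$ and a unit vector $z$ that approximates the tangent, a step of length $h$ solves
$$F(x)\equiv\begin{pmatrix}G(x)\\ z^T(x-x_0)-h\end{pmatrix}=0,\qquad F_x=\begin{pmatrix}G_x\\ z^T\end{pmatrix},\qquad G_x=(G_u\ \ G_\lambda).$$
For every $z$ we have $\sigma_{\min}(F_x)\le\sigma_{\min}(G_x)$.

Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $G_u$, and let $u_N$ be a unit left singular vector for $\sigma_N$. Put
$$\eta_1=\|(I-u_Nu_N^T)G_\lambda\|,\qquad \eta_2=|u_N^TG_\lambda|,\qquad \mathrm{gap}=\sigma_{N-1}^2-\sigma_N^2 .$$
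The assumption in [11] is
$$\max\Big\{\sigma_N^2,\ \eta_2^2\,\frac{\mathrm{gap}}{\mathrm{gap}+(\eta_1+\eta_2)^2}\Big\}\ge\alpha>0. \tag{2.1}$$
It is shown there that (2.1) implies $\sigma_{\min}(G_x)^2\ge\alpha$. At a point where $\|G_xz\|\le\tau<\min\{\alpha,1\}$, the proof of the main theorem of [11] then gives
$$\sigma_{\min}(F_x)^2\ge\min\{\alpha,1\}\big(1-\tau\max\{1/\alpha,1\}\big)=\min\{\alpha,1\}-\tau. \tag{2.2}$$
The March 2006 preprint states the bound without the factor $\min\{\alpha,1\}$. That factor is needed: for $G(u,\lambda)=u/2$ and $z=e_{N+1}$ we have $\tau=0$ and $\sigma_{\min}(F_x)=1/2$. We therefore compare with (2.2).

Ipsen and Nadler [14] sharpened the rank-one eigenvalue bound behind (2.1), and Li and Li [16] gave a sharp bound for off-diagonal block perturbations. Both can be used to improve (2.2), but a lower bound on $\sigma_{\min}(G_x)$ along the curve must still be supplied. The same holds for recent step length arguments such as [17, §4.4].

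### 2.2. Random perturbations

Let $\Omega$ be a nonempty open subset of the ball $\|x\|<R$ in $R^{N+1}$. We assume
$$G\in C^2(\Omega,R^N),\qquad \|G_{xx}(x)[y,y']\|\le L\|y\|\|y'\|\quad\text{for all }x\in\Omega,\ y,y'\in R^{N+1}, \tag{2.3}$$
where $L>0$. A matrix or vector is *standard Gaussian* if its entries are independent $N(0,1)$ variables. For $\epsilon>0$ define
$$\tilde G(x)=G(x)+\epsilon(Ax+Rb),\qquad \Gamma=\{x\in\Omega:\tilde G(x)=0\},\qquad \ell=E\,\mathrm{length}(\Gamma), \tag{2.4}$$
where $A\in R^{N\times(N+1)}$ and $b\in R^N$ are independent and standard Gaussian. We write $\tilde F$ for the extended system built from $\tilde G$. Formula (3.8) below shows that $\ell>0$, and that $\ell<\infty$ if $G_x$ is bounded.

Sard's theorem applies to $C^2$ maps from $R^{N+1}$ to $R^N$. So, almost surely, $\tilde G_x$ has rank $N$ on $\Gamma$, and each component of $\Gamma$ is a $C^2$ closed curve or open arc. On $\Gamma$, a dot denotes the derivative with respect to arclength $s$.

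**Definition 2.1.** For $\rho>0$, $\Gamma_\rho$ is the union of the components of $\Gamma$ that are closed curves or have length at least $\rho$.

A component that is an open arc of finite length has its ends on $\partial\Omega$. Hence $\Gamma_\rho$ contains every point of $\Gamma$ at distance at least $\rho$ from $\partial\Omega$.

Almost sure regularity is the basis of probability-one homotopy methods [7], but it gives no condition estimate. The quantitative Sard theorem [21] and the smoothed analyses of real polynomial systems [8, 12] give estimates with factors that grow exponentially with the dimension. The smoothed matrix bounds of [5, 18] are polynomial in $N$. However, they apply to $\tilde G_x(x)$ for a fixed $x$, whereas the points of $\Gamma$ depend on $A$.

The work closest to ours in method is the smoothed analysis of complex polynomial and eigenpair homotopies [1, 6], where Gaussian matrices are weighted by their squared determinant. We also follow [9] in using a Rice formula to bound a real condition number. That paper treats centered Gaussian polynomials. Its bound contains the expected number of real zeros, which plays the role of our $\ell$.

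## 3. Nonsingularity of $F_x$

Let
$$\Phi(\alpha,\tau)=\tfrac12\Big(1+\alpha-\sqrt{(1-\alpha)^2+4\tau^2}\Big)$$
be the smaller eigenvalue of $\begin{pmatrix}\alpha&\tau\\ \tau&1\end{pmatrix}$. For $N\ge2$, let $\alpha_*$ be the smaller eigenvalue of
$$\begin{pmatrix}\sigma_{N-1}^2+\eta_1^2&\eta_1\eta_2\\ \eta_1\eta_2&\sigma_N^2+\eta_2^2\end{pmatrix}. \tag{3.1}$$

**Theorem 3.1.** *Let $G$ be differentiable at $x$, let $\|z\|=1$, and let $\|G_xz\|\le\tau$. If $\tau^2\le\alpha\le\sigma_{\min}(G_x)^2$, then*
$$\sigma_{\min}(F_x)^2\ge\Phi(\alpha,\tau)\ge\frac{\alpha-\tau^2}{1+\alpha}. \tag{3.2}$$
*For $N\ge2$ we have $\alpha_*\le\sigma_{\min}(G_x)^2$. Moreover, for all values $\sigma_{N-1}\ge\sigma_N\ge0$ and $\eta_1,\eta_2\ge0$ with $\alpha_*>0$, and all $0\le\tau\le\sqrt{\alpha_*}$, there are a linear $G$ and a unit $z$ with these data such that $\sigma_{\min}(F_x)^2=\Phi(\alpha_*,\tau)$.*

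Since $\Phi(\alpha,\tau)\ge\min\{\alpha,1\}-\tau$, Theorem 3.1 contains (2.2). The next theorem supplies $\alpha$ with no assumption on the singular points of $G$.

**Theorem 3.2.** *Assume (2.3), define $\tilde G$, $\Gamma$ and $\ell$ by (2.4), and suppose that $\ell<\infty$.*

*(a) Let $\alpha,\rho>0$. Outside an event of probability at most*
$$\frac{\ell}{\epsilon^3}\Big(34\,LN\alpha+14\,\frac{(N\alpha)^{3/2}}{\rho}\Big), \tag{3.3}$$
*every $x\in\Gamma_\rho$ satisfies $\sigma_{\min}(\tilde G_x(x))^2\ge\alpha$. Consequently*
$$\sigma_{\min}(\tilde F_x(x))^2\ge\Phi(\alpha,\tau)\ge\frac{\alpha-\tau^2}{1+\alpha}$$
*for all $x\in\Gamma_\rho$ and all unit $z$ with $\|\tilde G_x(x)z\|\le\tau\le\sqrt\alpha$.*

*(b) On the whole of $\Gamma$,*
$$E\int_\Gamma\|\tilde G_x^+\|_F^2\,ds\le\frac{2N\ell}{\epsilon^2},\qquad E\int_\Gamma\|\ddot x\|^2\,ds\le\frac{2L^2\ell}{\epsilon^2}.$$

For $0<p<1$, the choice
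$$\alpha=\frac{p\,\epsilon^3}{48\,NL\ell},\qquad \rho=\frac{\sqrt{N\alpha}}{L}$$
makes (3.3) equal to $p$.

Part (a) also quantifies the fold conditions of [11]. For $N\ge2$, interlacing gives $\sigma_{N-1}\ge\sigma_{\min}(G_x)$, and we have $\sigma_N^2+\eta_2^2=\|G_x^Tu_N\|^2\ge\sigma_{\min}(G_x)^2$. So, outside the exceptional event, each point of $\Gamma_\rho$ where $\tilde G_u$ is singular is a simple fold with $\sigma_{N-1},\eta_2\ge\sqrt\alpha$.

Theorem 3.2 is a statement about the perturbed problem, and its bounds are per unit of expected length. The number $\ell$ counts all components in $\Omega$ and can be exponentially large in $N$. We do not bound it by the length of the unperturbed curve or of a single branch.

The proofs are in §§3.4–3.5, after three auxiliary results.

### 3.1. Variance bound for the determinant

**Lemma 3.3.** *Let $B=B_0+Z$, where $B_0\in R^{N\times N}$ is fixed and $Z$ is standard Gaussian. For a fixed $C\in R^{N\times N}$ put*
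$$D=\det B,\qquad \dot D=\frac{d}{dh}\det(B+hC)\Big|_{h=0},\qquad \kappa=\frac{E(D\dot D)}{ED^2}.$$
*Then*
$$E(\dot D-\kappa D)^2\le\|C\|^2\,ED^2. \tag{3.4}$$

*Proof.* By the SVD and the orthogonal invariance of $Z$, we may take $B_0=\mathrm{diag}(m_1,\dots,m_N)$ with $m_i\ge0$. Both sides of (3.4) are continuous in $B_0$, so we may take all $m_i>0$.

We start from a standard second moment identity. For fixed square matrices $X$ and $Y$,
$$E\big[\det(X+Z)\det(Y+Z)\big]=\int_0^\infty e^{-t}\det(tI+X^TY)\,dt. \tag{3.5}$$
To verify it, expand each determinant on the left in the minors of $Z$. Distinct minors are orthogonal in $L^2$, and a minor of order $N-k$ has second moment $(N-k)!$. The left side therefore equals
$$\sum_{k=0}^N(N-k)!\sum_{|I|=|J|=k}\det X_{IJ}\det Y_{IJ}.$$
By the Cauchy–Binet formula, the inner sum is the coefficient of $t^{N-k}$ in $\det(tI+X^TY)$. This proves (3.5).

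Take $X=B_0+hC$ and $Y=B_0+h'C$, and let $Q=\det(tI+X^TY)$. Write $r_i=(t+m_i^2)^{-1}$ and $S=\mathrm{diag}(r_i)$. At $h=h'=0$,
$$\partial_h\log Q=\partial_{h'}\log Q=f(t)\equiv\sum_iC_{ii}m_ir_i,$$
$$\partial_h\partial_{h'}\log Q=g(t)\equiv\mathrm{tr}(SC^TC)-\mathrm{tr}(SB_0CSC^TB_0)=t\sum_{i,j}C_{ij}^2r_ir_j .$$
The rows and columns of $C$ have norm at most $\|C\|$, and $r_ir_j\le(r_i^2+r_j^2)/2$. Hence
$$g\le\|C\|^2\sum_i t\,r_i^2 .$$

Let $V(t)=t-\sum_i\log(t+m_i^2)$. Let $\langle\cdot\rangle$ denote the mean for the probability density proportional to $e^{-V}$ on $[0,\infty)$. Both sides of (3.5) are polynomials in $h$ and $h'$. Differentiating them gives $\kappa=\langle f\rangle$ and
$$\frac{E(\dot D-\kappa D)^2}{ED^2}=\langle(f-\kappa)^2\rangle+\langle g\rangle. \tag{3.6}$$

We have $V'=1-\sum r_i$ and $V''=\sum r_i^2>0$. The Brascamp–Lieb inequality [4] gives
$$\langle(f-\kappa)^2\rangle\le\langle f'^2/V''\rangle. \tag{3.7}$$
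Here is a proof for our half-line. The function
$$\chi(t)=e^{V(t)}\int_0^t(f-\kappa)e^{-V}=-e^{V(t)}\int_t^\infty(f-\kappa)e^{-V}$$
vanishes at $0$, is bounded, and satisfies $\chi'-V'\chi=f-\kappa$. Integration by parts shows that the left side of (3.7) equals both $\langle\chi'^2+V''\chi^2\rangle$ and $-\langle f'\chi\rangle$. Since $|\langle f'\chi\rangle|^2\le\langle f'^2/V''\rangle\langle V''\chi^2\rangle$, (3.7) follows.

By the Cauchy–Schwarz inequality,
$$f'^2=\Big(\sum_iC_{ii}m_ir_i^2\Big)^2\le\|C\|^2\,V''\sum_im_i^2r_i^2 .$$
So the right side of (3.6) is at most
$$\|C\|^2\Big\langle\sum_i(m_i^2+t)r_i^2\Big\rangle=\|C\|^2\Big\langle\sum_ir_i\Big\rangle=\|C\|^2\big(1-\langle V'\rangle\big).$$
Finally $\langle V'\rangle\ge0$, because $\int_0^\infty V'e^{-V}dt=e^{-V(0)}$. ∎

### 3.2. Bounds for the inverse in one direction

Let $M$ have $N$ rows and rank $N$. For a unit vector $w\in R^N$, put
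$$d_w(M)=\|M^+w\|^{-1}=\big(w^T(MM^T)^{-1}w\big)^{-1/2}.$$
For a square matrix $B=B_0+\nu Z$, with $\nu>0$ and $Z$ standard Gaussian, define
$$E_*[\,\cdot\,]=\frac{E[D^2\,\cdot\,]}{ED^2},\qquad D=\det B,$$
and let $P_*$ be the corresponding probability.

Parts (a) and (b) of the next lemma are real versions of estimates in [1, Proposition 7.1] and [6, §7]. Part (c) is the new ingredient.

**Lemma 3.4.** *Fix $B_0$, $C$ and a unit vector $w$. Let $d=d_w(B)$, let $\dot d=\frac{d}{dh}d_w(B+hC)|_{h=0}$, and put $c_\nu=\sqrt{2/\pi}/(3\nu^3)$. For every $\delta>0$:*

*(a) $E_*d^{-2}\le\nu^{-2}$;*

*(b) $P_*(d\le\delta)\le c_\nu\delta^3$;*

*(c) $E_*\big[1_{\{d\le\delta\}}|\dot d|\big]\le2c_\nu\|C\|\delta^3$;*

*(d) $E_*\big[1_{\{d\le\delta\}}\|B^{-1}q\|\big]\le\frac32c_\nu\|q\|\delta^2$ for every fixed $q\in R^N$.*

*Proof.* By scaling and rotation we may take $\nu=1$ and $w=e_N$. Let $y^T$ be the last row of $B$, with mean $y_0^T$. Let $X$ be the vector of cofactors of that row. It depends only on the other rows and is almost surely nonzero. Put
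$$n=X/\|X\|,\qquad \zeta=y^Tn,\qquad a=y_0^Tn.$$
Then $D=\|X\|\zeta$ and $B^{-1}e_N=X/D$, so $d=|\zeta|$.

Let $E'$ denote expectation conditional on the first $N-1$ rows. Under this conditioning $\zeta$ is $N(a,1)$. Therefore
$$ED^2=E\big[\|X\|^2(1+a^2)\big]\ge E\|X\|^2,\qquad E'\big[\zeta^21_{\{|\zeta|\le\delta\}}\big]\le\frac{2\delta^3}{3\sqrt{2\pi}}=c_1\delta^3 .$$
Since $D^2d^{-2}=\|X\|^2$, these inequalities prove (a) and (b).

For (c), let a dot denote the derivative in the direction $C$. Then
$$|\dot d|=|e_N^TCn+y^T\dot n|\le\|C\|+|y^T\dot n|.$$
By (b), the first term contributes at most $c_1\|C\|\delta^3$.

For the second term, replace the last row of $C$ by zero. This leaves $\dot X$ unchanged and does not increase $\|C\|$. Lemma 3.3, applied to the modified matrix, gives a constant $\kappa$ such that $Y=\dot X-\kappa X$ satisfies
$$E\,U^2=E(y^TY)^2\le\|C\|^2ED^2,\qquad\text{where } U=\big(\|Y\|^2+(y_0^TY)^2\big)^{1/2}.$$
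Because $X$ is parallel to $n$,
$$\|X\|\,\dot n=(I-nn^T)\dot X=(I-nn^T)Y\equiv Y_\perp .$$
Given the first $N-1$ rows, $y^TY_\perp$ is independent of $\zeta$. Its conditional second moment is
$$\|Y_\perp\|^2+(y_0^TY-a\,n^TY)^2\le\|Y_\perp\|^2+(1+a^2)\big((y_0^TY)^2+(n^TY)^2\big)\le(1+a^2)U^2 .$$
Hence
$$\begin{aligned}
E\big[D^21_{\{d\le\delta\}}|y^T\dot n|\big]&=E\big[\|X\|\,\zeta^21_{\{|\zeta|\le\delta\}}\,|y^TY_\perp|\big]\\
&\le c_1\delta^3\,E\big[\|X\|\sqrt{1+a^2}\;U\big]\\
&\le c_1\delta^3(ED^2)^{1/2}(EU^2)^{1/2}\le c_1\delta^3\|C\|\,ED^2 .
\end{aligned}$$
This proves (c).

For (d) we may take $\|q\|=1$. Apply (b) to $w$ and to $q$, and integrate the tail:
$$E_*\big[1_{\{d\le\delta\}}\|B^{-1}q\|\big]\le\int_0^\infty c_1\min\{\delta^3,t^{-3}\}\,dt=\tfrac32c_1\delta^2. \qquad ∎$$

### 3.3. Integrals along the solution curve

For each unit $v\in R^{N+1}$, choose measurably an $(N+1)\times N$ matrix $W_v$ whose columns are an orthonormal basis of $v^\perp$. The following lemma is a form of the Kac–Rice formula [2].

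**Lemma 3.5.** *Let $\psi(x,v,M)\ge0$ be measurable and even in $v$. Here $x\in\Omega$, the matrix $M\in R^{N\times(N+1)}$ has rank $N$, and $v$ is a unit vector in its kernel. Let $\nu=\epsilon/\sqrt2$, and suppose that*
$$E_*\psi(x,v,BW_v^T)\le c\qquad\text{for all } x,\ v,\ B_0 .$$
*Then $E\int_\Gamma\psi(x,\dot x,\tilde G_x)\,ds\le c\,\ell$.*

*Proof.* Let $\varphi$ be the density of $\epsilon Rb$, and put $M=G_x(x)+\epsilon A$. For fixed $A$, the set $\Gamma$ is a level set of $G(x)+\epsilon Ax$. The coarea formula and Tonelli's theorem give
$$E\int_\Gamma\psi\,ds=\int_\Omega E_A\Big[\varphi\big(G(x)+\epsilon Ax\big)\sqrt{\det MM^T}\ \psi\Big]dx. \tag{3.8}$$

Fix $x$ and multiply the density of $A$ by $\varphi(G(x)+\epsilon Ax)$. Up to a factor that depends only on $x$, the product is a Gaussian density with independent rows. Each row has covariance
$$(I+xx^T/R^2)^{-1}\succeq I/2.$$
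Under this law, $M$ is distributed as $M_0+\nu Z'$, where $Z'$ is standard Gaussian and $M_0$ is a random matrix independent of $Z'$. We condition on $M_0$.

The linear Blaschke–Petkantschin formula [19, Theorem 7.2.1] states that, for measurable $H\ge0$,
$$\int_{R^{N\times(N+1)}}H(M)\,dM=\frac12\int_{S^N}\int_{R^{N\times N}}H(BW_v^T)\,|\det B|\,dB\,dv .$$
For $M=BW_v^T$ we have
$$\sqrt{\det MM^T}=|\det B|,\qquad \|M-M_0\|_F^2=\|B-M_0W_v\|_F^2+\|M_0v\|^2 .$$
Thus (3.8) takes the form
$$E\int_\Gamma\psi\,ds=\int E\big[(\det B)^2\,\psi(x,v,BW_v^T)\big]\,d\mu(x,M_0,v),\qquad B=M_0W_v+\nu Z,$$
where $\mu$ is a nonnegative measure that does not depend on $\psi$. The integrand is at most $c\,E(\det B)^2$. Taking $\psi=1$ shows that $\int E(\det B)^2d\mu=\ell$. ∎

### 3.4. Proof of Theorem 3.1

We use reductions to order two, as in [14] and [16]. Let $(y,\xi)\in R^N\times R$ be a unit vector. Then
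$$\|G_x^Ty+\xi z\|^2\ge\alpha\|y\|^2-2\tau\|y\||\xi|+\xi^2\ge\Phi(\alpha,\tau).$$
The smaller eigenvalue of a positive semidefinite matrix of order two is at least its determinant divided by its trace. This proves (3.2).

Next,
$$G_xG_x^T\succeq\sigma_{N-1}^2(I-u_Nu_N^T)+\sigma_N^2u_Nu_N^T+G_\lambda G_\lambda^T.$$
On a plane containing $u_N$ and $G_\lambda$, the right side has the matrix (3.1) in a suitable orthonormal basis. On the orthogonal complement it equals $\sigma_{N-1}^2I$, and $\sigma_{N-1}^2\ge\alpha_*$ by interlacing. So $\sigma_{\min}(G_x)^2\ge\alpha_*$, with equality for
$$G_u=\mathrm{diag}(\sigma_{N-1},\dots,\sigma_{N-1},\sigma_N),\qquad G_\lambda=\eta_1e_1+\eta_2e_N .$$

For this $G_x$, let $v$ be a unit null vector. Let $y$ and $v'$ be unit left and right singular vectors for $\sqrt{\alpha_*}$, and set
$$z=\frac{\tau}{\sqrt{\alpha_*}}\,v'+\sqrt{1-\frac{\tau^2}{\alpha_*}}\;v .$$
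Then $G_xz=\tau y$. The span of $(y,0)$ and $(0,1)$ is invariant under $F_xF_x^T$, and the smaller eigenvalue on it is $\Phi(\alpha_*,\tau)$. ∎

### 3.5. Proof of Theorem 3.2

We first express the quantities on $\Gamma$ in the notation of Lemma 3.4. At $x\in\Gamma$ write $v=\dot x$ and $\tilde G_x=BW_v^T$. Then $d_w(\tilde G_x)=d_w(B)$.

The perturbation is affine, so the derivative of $\tilde G_x$ along $\Gamma$ is $G_{xx}(x)[v,\cdot]$. Put
$$C=G_{xx}(x)[v,\cdot]\,W_v,\qquad q=G_{xx}(x)[v,v].$$
Both depend only on $(x,v)$, and both have norm at most $L$. The derivative of $\tilde G_x\tilde G_x^T$ along $\Gamma$ is $CB^T+BC^T$. Hence the arclength derivative $\dot d_w$ is the quantity $\dot d$ of Lemma 3.4.

Differentiating $\tilde G_x\dot x=0$ and using $\ddot x\perp\dot x$ gives $\|\ddot x\|=\|B^{-1}q\|$. Also $\|\tilde G_x^+\|_F^2=\sum_{i=1}^Nd_{e_i}^{-2}$. Part (b) now follows from Lemma 3.4(a) and Lemma 3.5.

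For part (a), fix a unit vector $w$ and $\delta>0$, and define
$$T(w,\delta)=\int_\Gamma1_{\{d_w\le3\delta/2\}}\Big(\frac{2|\dot d_w|}{\delta}+\frac{\|\ddot x\|}{2\pi}+\frac1\rho\Big)ds .$$
We claim that
$$d_w\le\delta\ \text{ at some point of }\Gamma_\rho\quad\Longrightarrow\quad T(w,\delta)\ge1. \tag{3.9}$$
Let $\gamma$ be the component through that point. There are three cases.

- If $d_w>3\delta/2$ somewhere on $\gamma$, then $d_w$ changes by at least $\delta/2$ along a subarc on which $d_w\le3\delta/2$. The first term contributes at least $1$.
- If $d_w\le3\delta/2$ on all of $\gamma$ and $\gamma$ is closed, the second term contributes at least $1$. This is the Fenchel–Borsuk theorem [3, 13]: a closed $C^2$ curve in Euclidean space has total curvature at least $2\pi$.
- If $d_w\le3\delta/2$ on all of $\gamma$ and $\gamma$ is not closed, then $\gamma$ has length at least $\rho$. The third term contributes at least $1$.

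This proves (3.9).

For $\nu=\epsilon/\sqrt2$ we have $c_\nu=4/(3\sqrt\pi\,\epsilon^3)$. Lemma 3.5 and parts (b)–(d) of Lemma 3.4 give
$$E\,T(w,\delta)\le c_\nu\ell\Big(\frac{27}{2}L\delta^2+\frac{27}{16\pi}L\delta^2+\frac{27}{8}\frac{\delta^3}{\rho}\Big)\le\frac{\ell}{\epsilon^3}\Big(10.6\,L\delta^2+2.54\,\frac{\delta^3}{\rho}\Big). \tag{3.10}$$

To pass from $d_w$ to the smallest singular value we use a random test vector, as in [18]. Let $g\in R^N$ be standard Gaussian and independent of $(A,b)$, and put
$$\bar T=E_g\,T\big(g/\|g\|,\ \sqrt\alpha\,\|g\|\big).$$
Suppose that $\sigma_{\min}(\tilde G_x)<\sqrt\alpha$ at some point of $\Gamma_\rho$. Let $y$ be a unit left singular vector for that singular value. If $|y^Tg|\ge1$, then at that point $w=g/\|g\|$ satisfies
$$d_w\le\frac{\sigma_{\min}(\tilde G_x)}{|y^Tw|}\le\sqrt\alpha\,\|g\| .$$
By (3.9), $\bar T\ge P_g(|y^Tg|\ge1)>0.317$.

We have $E\|g\|^2=N$ and
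$$E\|g\|^3\le\big(E\|g\|^2\,E\|g\|^4\big)^{1/2}=N\sqrt{N+2}\le\sqrt3\,N^{3/2}.$$
Markov's inequality and (3.10) yield
$$P(\bar T>0.317)\le\frac{\ell}{0.317\,\epsilon^3}\Big(10.6\,LN\alpha+2.54\sqrt3\,\frac{(N\alpha)^{3/2}}{\rho}\Big),$$
which is at most (3.3). The bound for $\tilde F_x$ follows from Theorem 3.1. ∎

## 4. Newton's Method and the Number of Steps

An adaptive step length depends on the local conditioning, so the number of steps is governed by Theorem 3.2(b). This gives a smoothed bound, in the sense of [20], on the work per unit of expected length.

A *standard step* from $x_0\in\Gamma$ uses an exact unit tangent $z$ and the length
$$h=\frac{\sigma_{\min}(\tilde G_x(x_0))}{4L}.$$
We require that the closed ball of radius $2h$ about $x_0$ lie in $\Omega$.

**Corollary 4.1.** *Let the assumptions of Theorem 3.2 hold. In each standard step, Newton's method for $\tilde F=0$ with initial iterate $x_0$ converges q-quadratically. Its limit is the end of an arc of $\Gamma$ that leaves $x_0$ in the direction $z$. The size of every family of standard steps with nonoverlapping arcs is bounded by one random variable, whose expectation is at most*
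$$9\sqrt N\,L\ell/\epsilon .$$

*Proof.* Let $\sigma=\sigma_{\min}(\tilde G_x(x_0))$. We have $\tilde F_x(x_0)^{-1}=(\tilde G_x(x_0)^+\ \ z)$. So $\tilde F_x(x_0)^{-1}\tilde F_x$ has Lipschitz constant $\omega=L/\sigma$ on the ball, and it stays within $2h\omega=1/2$ of the identity there. In particular, $\tilde F$ is injective on the ball, with a Lipschitz inverse.

For a step length $h'\in[0,h]$, the first Newton correction has norm $h'$, and $\omega h'\le1/4$. The Kantorovich theorem in affine invariant form [10] requires only $\omega h'<1/2$. It gives q-quadratic convergence to a solution within $2h'$ of $x_0$. These solutions depend continuously on $h'$, and they form an arc of length at least $h$.

On this arc, $\sigma_{\min}(\tilde G_x)\le\sigma+2Lh=3\sigma/2$. The integral of $\|\tilde G_x^+\|$ over the arc is therefore at least $2h/(3\sigma)=1/(6L)$. So the number of steps is at most $6L\int_\Gamma\|\tilde G_x^+\|\,ds$. By Theorem 3.2(b) and the Cauchy–Schwarz inequality, this has expectation at most $6\sqrt{2N}\,L\ell/\epsilon$. ∎

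## 5. Examples

We use two standard facts about a standard Gaussian matrix $W\in R^{m\times n}$ with $m<n$.

- By invariance under right multiplication with orthogonal matrices, $\ker W$ is independent of $WW^T$.
- If $\delta_i$ is the distance from row $i$ to the span of the other rows, then $\mathrm{tr}(WW^T)^{-1}=\sum_i\delta_i^{-2}$. Each $\delta_i^2$ is chi-squared with $n-m+1$ degrees of freedom.

### 5.1. Small isolas

The leading term of (3.3) cannot be reduced by more than an absolute factor.

**Proposition 5.1.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$ and $L,\epsilon>0$. Let $\Omega$ be the ball of radius $R=\epsilon/L$, and let $G(x)=\frac L2\|x\|^2e_1$. Then, for all sufficiently small $\alpha$, with probability at least $c\,\ell LN\alpha/\epsilon^3$ the set $\Gamma$ is a circle on which $\sigma_{\min}(\tilde G_x)^2<\alpha$.*

On that circle, $\sigma_{\min}(\tilde F_x)^2<\alpha$ for every $z$. The proposition concerns the probability per unit of expected length; $\ell/R$ itself is small in this example when $N$ is large.

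*Proof.* Replacing $\tilde G(x)$ by $\tilde G(Rx)/(\epsilon R)$ reduces the claim to $L=\epsilon=R=1$.

Let $(a^T,b_1)$ be the first row of $(A\ \ b)$, and let $W=(A'\ \ b')$ consist of the other rows. The last $N-1$ equations define a plane $x_*+K$, where $K=\ker A'$ and $x_*\perp K$. This plane meets $\Omega$ in a disc of radius $r=\max\{1-\|x_*\|^2,0\}^{1/2}$. The radius depends only on $\ker W$, and $Er^2>0$.

Split $a=a_K+a_\perp$ along $K$ and $K^\perp$. For $x=x_*+k$ with $k\in K$, the first equation becomes
$$\tfrac12\|k+a_K\|^2=\theta,\qquad \theta=\tfrac12\|a_K\|^2-\tfrac12\|x_*\|^2-a_\perp^Tx_*-b_1 .$$
The density of $b_1$ is at most $1/\sqrt{2\pi}$. The coarea formula on the disc therefore gives
$$\ell\le E\Big[\frac{\pi r^2}{\sqrt{2\pi}}\big(1+\|a_K\|\big)\Big]\le3\,Er^2. \tag{5.1}$$

Put $\beta=(A'^+)^T(x_*+a_\perp)$. The first row of $\tilde G_x$ is the transpose of $(k+a_K)+A'^T\beta$. Applying $\tilde G_x^T$ to the vector $(1,-\beta)$ shows that
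$$\sigma_{\min}(\tilde G_x)^2\le2\theta/\|\beta\|^2\quad\text{on }\Gamma. \tag{5.2}$$

For the rows of $W$ we have $E\delta_i^2=4$. By Markov's inequality, $\sum\delta_i^2\le8(N-1)$ with probability at least $1/2$. This event is determined by $WW^T$, so it is independent of $r$. On it,
$$\|A'^+\|_F^2\ge\mathrm{tr}(WW^T)^{-1}\ge\frac{(N-1)^2}{\sum\delta_i^2}\ge\frac N{16}.$$

Let $\delta=\sqrt{N\alpha/32}$, and fix a $W$ in this event with $r\ge2\delta$. Given $W$, the variables $a_\perp$, $a_K$ and $b_1$ are independent. We impose one condition on each.

1. The Gaussian vector $\beta$ satisfies $E\|\beta\|^2\ge N/16$ and $E\|\beta\|^4\le3(E\|\beta\|^2)^2$. By the Paley–Zygmund inequality, $\|\beta\|^2\ge N/32$ with probability at least $1/12$. Also $P(|a_\perp^Tx_*|>2)<0.046$. So $\|\beta\|^2\ge N/32$ and $|a_\perp^Tx_*|\le2$ hold together with probability at least $1/30$.
2. We have $\|a_K\|\le r/2$ with probability $1-e^{-r^2/8}\ge r^2/9$.
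3. Given these events, the condition $0<2\theta<\delta^2$ places $b_1$ in a subinterval of $[-3,3]$ of length $\delta^2/2$.

All three conditions hold with probability at least $c'r^2\delta^2$, where $c'>0$ is absolute. When they do, $\Gamma$ is a full circle in $\Omega$, and (5.2) gives $\sigma_{\min}(\tilde G_x)^2<\alpha$ on it.

The unconditional probability is thus at least $\frac12c'\delta^2E[r^21_{\{r\ge2\delta\}}]$. For small $\alpha$ the last expectation is at least $Er^2/2$, which is at least $\ell/6$ by (5.1). ∎

### 5.2. Linear equations

The first bound in Theorem 3.2(b) is optimal within a factor of two. Take $G=0$ and $W=(A\ \ b)$. Then $\Gamma$ depends only on $\ker W$, and
$$\|\tilde G_x^+\|_F^2=\epsilon^{-2}\,\mathrm{tr}(AA^T)^{-1}\ge\epsilon^{-2}\,\mathrm{tr}(WW^T)^{-1}.$$
Each $\delta_i^2$ now has three degrees of freedom, so $E\delta_i^{-2}=1$. By independence,
$$E\int_\Gamma\|\tilde G_x^+\|_F^2\,ds\ge N\ell/\epsilon^2 .$$

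### 5.3. Perturbing only the right-hand side

A random constant term already makes the solution curve regular with probability one. It does not give a bound polynomial in $N$, $L$, $\ell$ and $1/\epsilon$.

**Proposition 5.2.** *There is an absolute constant $c>0$ such that the following holds for every $N\ge2$, with $\epsilon=c/\sqrt N$. Some smooth $G$ on the unit ball satisfies (2.3) with $L=O(\sqrt N)$, and the solution set of $G(x)+\epsilon b=0$ has length at most $2$ for every $b$. For standard Gaussian $b$, with probability at least $1-2^{1-N}-e^{-N/2}$, this set is a segment of length at least $1$ on which $\sigma_{\min}(G_x)\le4^{1-N}$.*

*Proof.* The function $|\cos t|^{-1/2}$ is periodic and locally integrable. Hence
$$C_0=\sup_{m\in R}E\,|\cos(m+b_1)|^{-1/2}<\infty .$$
Put $\Lambda=16C_0^2$ and $c=1/(2\Lambda+4)$. In this example $u_1,\dots,u_N$ denote the coordinates of $u$, and $u_0=0$. Define
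$$G_i(u,\lambda)=u_i-\Lambda\epsilon\sin(u_{i-1}/\epsilon),\qquad i=1,\dots,N.$$
Then (2.3) holds with $L=\Lambda/\epsilon$.

The equations $G+\epsilon b=0$ determine $u$ recursively and leave $\lambda$ free. So the solution set is empty or a segment of length at most $2$. With probability at least $1-e^{-N/2}$ we have $\|b\|\le2\sqrt N$. In that case $\|u\|\le\epsilon(\Lambda+2)\sqrt N=1/2$, and the segment has length at least $\sqrt3$.

Since $G_\lambda=0$, we have $\sigma_{\min}(G_x)=\sigma_{\min}(G_u)$. The matrix $G_u$ is lower bidiagonal, and
$$(G_u^{-1})_{N1}=\prod_{i=1}^{N-1}\Lambda\cos(u_i/\epsilon).$$
Given $b_1,\dots,b_{i-1}$, the variable $u_i/\epsilon$ is Gaussian with variance one. Successive conditioning gives
$$E\,\sigma_{\min}(G_u)^{1/2}\le\big(C_0/\sqrt\Lambda\big)^{N-1}=4^{1-N}.$$
By Markov's inequality, $\sigma_{\min}(G_u)^{1/2}>2^{1-N}$ with probability at most $2^{1-N}$. ∎
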